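# Isotropic Feedforward Attitude Laws that Converge along Generic Periodic References

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedforward part of an attitude tracking controller is usually expected only to hold the error in place while feedback removes it. The recently proposed constant quaternion difference controller has no term that restores the attitude, so any convergence must come from its feedforward. This paper determines which feedforward laws converge by themselves. We consider all angular velocity laws that are linear in the reference angular velocity, exact at zero error, independent of the choice of body axes, Lipschitz, and smooth away from zero error. For periodic reference angular velocities, we derive explicit necessary and sufficient conditions for convergence from every, or from almost every, initial attitude along an open and dense set of references. The convergent laws move the error by Euclidean or Lorentz transformations in suitable coordinates. Every other law fails on an open set of initial attitudes for each reference in some nonempty open set. No law in the class makes the identity error asymptotically stable. The weighted constant difference law meets the conditions only when its weight is zero.

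## I. Introduction

Attitude tracking controllers commonly add a restoring term to a feedforward term built from the reference angular velocity, using either quaternions [1] or rotation matrices [2]. In [3], the feedforward is described by a transport map, chosen so that the motion of the reference leaves the error function unchanged. Continuous time-invariant feedback cannot make an attitude globally asymptotically stable [4]. This obstruction has been addressed using hybrid control in [5] and a shifted reference in [6].

A different design is due to Mitikiri [7], who obtains a target angular velocity by asking that the body and reference quaternions keep a constant difference. The target is linear in the reference angular velocity and contains a tunable weight, whose best value is left open. The Lyapunov argument in [7] shows that the angular velocity approaches this target, but does not determine what happens to the attitude. At zero weight, the resulting kinematics are an instance of the bicycle equation, whose flow is known to consist of Möbius transformations [8]. At the opposite extreme, a few vector fields can suffice to approximate arbitrary volume-preserving motions, as studied on spheres in [9], [10] and on tori in [11].

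In this paper, we ask which laws of this kind bring the attitude to the reference. The class considered is parameterized by three functions of the error angle. The chief contribution is a complete answer within this class for generic periodic reference angular velocities (Theorem 1), in the form of a test that can be carried out by hand. The proof shows that, over any range of error angles that the reference can change, the error dynamics are either linear in disguise, or rich enough to contain persistent invariant tori. It follows that no law in the class which depends only on the error rotation matrix converges from every attitude along generic references. It also follows that the controller in [7], at any nonzero weight, can trap an open set of initial states away from the reference forever.

## II. Notation and Terminology

We follow the notation of [7]. The reference and body attitudes are unit quaternions $\check p$ and $\check q$, with $\dot{\check p}=\check p\otimes\vec v$ and $\dot{\check q}=\check q\otimes\vec w$. Thus $\vec v$ and $\vec w$ are half angular velocities. The error $\check e=\check p^{-1}\otimes\check q\in S^3$ has scalar part $e_0$ and vector part $\vec e_{\rm v}$, which obey

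$$
\dot e_0=\vec e_{\rm v}^{\,T}(\vec v-\vec w),\qquad
\dot{\vec e}_{\rm v}=e_0(\vec w-\vec v)+\vec e_{\rm v}\times(\vec v+\vec w). \tag{1}
$$

An *isotropic feedforward law*, or simply a *law*, is a relation

$$
\vec w=F(\check e)\,\vec v \tag{2}
$$

in which the $3\times3$ matrix $F$ has three properties:

1. $F(\check 1)=1_{3\times3}$.
2. $F(e_0,R\vec e_{\rm v})=RF(e_0,\vec e_{\rm v})R^T$ for every rotation matrix $R$.
3. $F$ is Lipschitz on $S^3$ and $C^\infty$ away from $\pm\check 1$.

Equations (1) and (2) define a vector field $X_{\vec v}$ on $S^3$ that is linear in $\vec v$. For a continuous *reference* $\vec v(t)$, its flow from time $0$ to time $t$ is denoted by $\Phi_t$. We treat $\vec w$ as the input until Section IV-B.

Let $\mathcal V_T$ be the space of continuously differentiable $T$-periodic references, with the supremum norm. We call $\Phi_T$ the *period map*. Every finite composition of flows of fields $X_{\vec v}$ with constant $\vec v$ is a period map: apply the constant vectors in turn, each multiplied by a smooth bump function having the required integral.

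A solution *converges* if $\vec e_{\rm v}(t)\to0$. A law is *generically globally convergent* if all solutions converge for every reference in an open and dense subset of $\mathcal V_T$. It is *generically almost globally convergent* if, for each reference in such a subset, the solutions converge from almost every initial error. The value of $T$ is immaterial, since replacing $\vec v(t)$ by $T^{-1}\vec v(t/T)$ only rescales time.

## III. Isotropic Feedforward Attitude Dynamics

### A. Error Dynamics

Away from $\pm\check 1$, write $e_0=\cos\theta$ and $\vec e_{\rm v}=\hat n\sin\theta$, with $0<\theta<\pi$ and $\hat n\in S^2$. Define

$$
\phi_{\vec v}=\hat n^T\vec v,\qquad P_{\vec v}=\vec v-\phi_{\vec v}\,\hat n,\qquad K_{\vec v}=\hat n\times\vec v .
$$

The matrix $F(\check e)$ commutes with rotations about $\hat n$. Hence there are smooth functions $a,b,c$ of $\theta$ such that

$$
\vec w=a\,\phi_{\vec v}\,\hat n+b\,P_{\vec v}+c\,K_{\vec v}. \tag{3}
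$$

These functions are Lipschitz on $[0,\pi]$. By isotropy, $F(\pm\check 1)$ are scalar matrices, so $a=b$ and $c=0$ at both endpoints. Also $a(0)=1$.

Substituting (3) in (1) gives

$$
\dot\theta=\alpha\,\phi_{\vec v},\qquad \dot{\hat n}=\beta P_{\vec v}+\gamma K_{\vec v}, \tag{4}
$$

$$
\alpha=a-1,\qquad \beta=(b-1)\cot\theta-c,\qquad \gamma=1+b+c\cot\theta. \tag{5}
$$

We shall need one more function,

$$
\lambda=\alpha\,\frac{d\beta}{d\theta}+\beta^2. \tag{6}
$$

Each zero of $\alpha$ in $(0,\pi)$ gives a sphere of errors that is invariant for all references. We call a maximal subinterval of $(0,\pi)$ on which $\alpha\ne0$ a *band*, and use the same word for the corresponding set of errors. On a band, define $r$, $f>0$ and $s$ by

$$
dr=\frac{d\theta}{\alpha},\qquad \frac{df}{dr}=\beta f,\qquad ds=f^2\,dr. \tag{7}
$$

Then $\dot r=\phi_{\vec v}$ and $d^2f/dr^2=\lambda f$.

Since $\alpha$ is Lipschitz, $r$ is unbounded at any end of the band where $\alpha$ vanishes. This always includes the lower end. So $r$ ranges over all of $\mathbb R$, unless the band ends at $\pi$ and $\alpha(\pi)\neq0$. In that case we set $r(\pi)=0$, and $r$ ranges over a half-line. Near its endpoint, (5) gives
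$$
\beta=\frac{\alpha(\pi)}{\theta-\pi}+O(1)=\frac1r+O(1),
$$
so $f$ is asymptotic to a positive multiple of $|r|$.

### B. Invariant Volume

For two functions $A(s)$ and $C(s)$, with primes denoting $d/ds$, let

$$
Z_{\vec v}[A,C]=A\,\phi_{\vec v}\,\partial_s+\tfrac12A'P_{\vec v}+C\,K_{\vec v}. \tag{8}
$$

Taking $A=f^2$ gives $A'=2\beta$. On a band we therefore have

$$
X_{\vec v}=Z_{\vec v}[A,\gamma],\qquad \lambda=\tfrac14A'^2+\tfrac12AA''. \tag{9}
$$

On $S^2$, the divergences of $P_{\vec v}$ and $K_{\vec v}$ are $-2\phi_{\vec v}$ and $0$. Thus every field (8) preserves the volume $\mu$ given by the product of $ds$ and spherical area. Its net flux through each sphere of constant $s$ is zero.

This rules out asymptotic stability. Suppose that $\check 1$ is both stable and attractive along some reference. Invariant spheres cannot then accumulate at $\check 1$, so there is a band $(0,\theta_1)$. Write $B_\rho=\{\theta<\rho\}$. We can choose $0<\delta<\rho<\eta<\theta_1$ so that solutions from $B_\eta$ remain in $B_{\theta_1}$ and tend to $\check 1$, while solutions from $\overline{B_\delta}$ remain in $B_\rho$.

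The flux through $\Phi_t(\partial B_\delta)$ equals that through $\partial B_\rho$, which is zero. So $\mu(B_\rho\setminus\Phi_t(B_\delta))$ is constant. The points of $B_\eta\setminus B_\delta$ that lie in $B_\rho$ at time $t$ consequently have volume at most $\mu(B_\rho\setminus B_\delta)$. By dominated convergence, however, their volume tends to the larger number $\mu(B_\eta\setminus B_\delta)$. This contradiction proves the following.

**Proposition 1.** *For no law and no continuous reference is $\check e=\check 1$ both Lyapunov stable and locally attractive.*

The appropriate question is therefore one of convergence, and a positive answer does not conflict with [4].

### C. Linear Dynamics

Suppose that $\gamma\equiv\kappa$ and $\lambda$ are constant on a band. The equation $d^2f/dr^2=\lambda f$ has a positive solution on an unbounded interval, so $\lambda=k^2$ with $k\ge0$. Up to a constant factor in $f$ and a shift of $r$, there are five possibilities.

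| Type | $k$ | Range of $r$ | $f$ |
|---|---|---|---|
| 1 | $0$ | half-line | $\lvert r\rvert$ |
| 2 | positive | half-line | $\lvert\sinh kr\rvert$ |
| 3 | positive | $\mathbb R$ | $e^{\pm kr}$ |
| 4 | positive | $\mathbb R$ | $\cosh kr$ |
| 5 | $0$ | $\mathbb R$ | $1$ |

Note that $\beta$ has a zero precisely in types 4 and 5.

In the variables $y_0=df/dr$ and $\vec y=f\hat n$, equation (4) becomes linear:

$$
\dot y_0=k^2\,\vec v^{\,T}\vec y,\qquad \dot{\vec y}=y_0\vec v+\kappa\,\vec y\times\vec v. \tag{10}
$$

In types 1 and 2, we adjoin the point $-\check 1$ to the band. There $\vec y$ is a $C^1$ coordinate that vanishes at $-\check 1$, and (10) holds by continuity.

We now define a function $G$ on $\mathcal V_T$, and call a reference *regular* if $G\ne0$.

For $k>0$, system (10) preserves the form $y_0^2-k^2|\vec y|^2$. Its period matrix $M$ lies in the identity component of the Lorentz group of this form. We set $G=\det(M-1_{4\times4})$.

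For $k=0$, the equation

$$
\dot{\vec z}=\vec v+\kappa\,\vec z\times\vec v \tag{11}
$$

has a period map $\vec z\mapsto R\vec z+\vec d$, where $R$ is a rotation. If $\kappa=0$, then $R=1_{3\times3}$ and we set $G=|\vec d|^2$. If $\kappa\ne0$, we let $G$ be the scalar product of $\vec d$ with the axial vector of $R-R^T$. In either case, regularity implies that the orthogonal projection $\vec d_\parallel$ of $\vec d$ on the fixed space of $R$ is nonzero.

Regular references exist. A small nonzero constant reference is regular, except when $k>0$ and $\kappa=0$. In that case, constant references produce all Lorentz boosts. The boosts generate the identity component of the Lorentz group, so a boost combined with a nontrivial rotation about the same axis is a period matrix, and it has $G\ne0$.

The function $G$ is continuous. By the Peano–Baker series, it is analytic along every line in $\mathcal V_T$. Its zeros are therefore isolated on any line through a regular reference. Hence regular references form an open and dense set.

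Fix a regular reference. Since $|\dot r|\le|\vec v|$, it is enough to follow solutions at the times $jT$.

In type 1, we have $y_0=\pm1$, and $y_0\vec y$ solves (11). Every solution of (11) satisfies $\vec z(jT)=j\vec d_\parallel+O(1)$. Thus

$$
|r(t)|=|\vec d_\parallel|\,t/T+O(1). \tag{12}
$$

In type 5, let $\vec z$ solve (11) with $\vec z(0)=0$. Since $\dot{\hat n}=\kappa\,\hat n\times\vec v$, the quantity $r-\hat n^T\vec z$ is constant, and $\hat n(jT)=R^j\hat n(0)$. It follows that
$$
r(jT)=j\,\hat n(0)^T\vec d_\parallel+O(1).
$$
So $r$ tends to $+\infty$, tends to $-\infty$, or stays bounded, according as $\hat n(0)^T\vec d_\parallel$ is positive, negative, or zero.

In types 2, 3 and 4, the matrix $M$ has no nonzero fixed vector, so it is neither elliptic nor parabolic. It thus has null eigenvectors $N_\pm$ with eigenvalues $\sigma^{\pm1}$, $\sigma>1$. It acts as a rotation on their orthogonal complement, where the form is negative definite. Normalize $N_\pm$ to have first component $1$, and decompose the initial value of $(y_0,\vec y)$ as
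$$
c_+N_++c_-N_-+Y_\perp .
$$
If $c_+\ne0$, then $f\to\infty$ and $y_0$ eventually has the sign of $c_+$. If $c_+=0$, the solution of (10) is bounded, and the form takes on it the same nonpositive value as on $Y_\perp$.

In type 2 the form is positive, so $c_+$ never vanishes. In type 3 the form is zero, so $c_+=0$ forces $Y_\perp=0$. This leaves a single ray, along which $f\to0$. In type 4 the band is the entire connected quadric $y_0^2-k^2|\vec y|^2=-k^2$. On it $c_+$ takes both signs, and vanishes on a nonempty set of measure zero. We summarize these findings.

**Proposition 2.** *Let $\gamma$ and $\lambda$ be constant on a band. The following hold for all references in an open and dense subset of $\mathcal V_T$ that depends only on these constants.*

- *In types 1 and 2, every solution tends to the lower end of the band.*
- *In type 3, every solution tends to an end. Except on one curve of initial errors, this is the end at which $f\to\infty$.*
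- *In types 4 and 5, each end attracts a nonempty open set. The remaining initial errors form a nonempty set of measure zero, and their solutions stay away from both ends.*

### D. Universal Dynamics and Trapped Errors

Suppose instead that, at some $\theta_0\in(0,\pi)$,

$$
\alpha\ne0\qquad\text{and}\qquad \left(\frac{d\gamma}{d\theta},\frac{d\lambda}{d\theta}\right)\ne(0,0). \tag{13}
$$

Choose $s(\theta_0)=0$, and magnify a thin shell about this sphere using $S_\epsilon(s,\hat n)=(\epsilon s,\hat n)$.

Appendix A shows that, under this magnification, Lie brackets of the fields $X_{\vec v}$ approximate any compactly supported divergence-free field on $\mathbb R\times S^2$. Appendix B shows that the flows of such brackets can be approximated by period maps. Together they give the next statement, which is a form of universal dynamics in the spirit of [12].

**Proposition 3.** *Assume (13). Let $\Psi$ be a finite composition of time-one maps of smooth, compactly supported, divergence-free fields on $\mathbb R\times S^2$. Given an integer $m\geq1$ and $\delta>0$, there are $\epsilon>0$ and a reference in $\mathcal V_T$ with two properties. Solutions starting in $|s|\le m\epsilon$ stay in the band for one period, and $S_\epsilon^{-1}\Phi_TS_\epsilon$ is within $\delta$ of $\Psi$ in the $C^m$ norm on $|s|\le m$.*

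We combine this with the persistence theorem for invariant tori of codimension one. It is due to Cheng and Sun [13], Xia [14], and, in the smooth form used here, Herman (see [15]).

*Invariant torus theorem.* Let $\Psi_0(I,\varphi)=(I,\varphi+\omega(I))$ on $[I_1,I_2]\times\mathbb T^2$, where $\omega$ is smooth and $\det(d\omega/dI,\,d^2\omega/dI^2)\ne0$. Consider a smooth embedding of this set into $\mathbb R\times\mathbb T^2$ under which every graph $I=h(\varphi)$ meets its image. If the embedding is sufficiently $C^\infty$-close to $\Psi_0$, then it leaves some smooth graph $I=h(\varphi)$ invariant.

To apply the theorem, let $n_3$ and $\varphi_2$ be the height and longitude of $\hat n$, and write
$$
s+in_3=\sqrt{2I}\,e^{i\varphi_1}.
$$
The set $I<1/2$ is a solid torus in $\mathbb R\times S^2$, on which $d\mu=dI\,d\varphi_1\,d\varphi_2$. Let $\chi(I)$ be smooth, equal to $1$ for $I\le1/3$ and to $0$ for $I\ge2/5$. The field
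$$
\chi(I)\left(I\,\partial_{\varphi_1}+I^2\,\partial_{\varphi_2}\right)
$$
is smooth, compactly supported and divergence-free. On $1/8\le I\le1/4$, its time-one map $\Psi_0$ has $\omega=(I,I^2)$, for which the determinant equals $2$.

Proposition 3 provides a reference whose magnified period map lies in any prescribed $C^\infty$ neighborhood of $\Psi_0$ on $\{I\le1/3\}$. The same holds for all nearby references in $\mathcal V_T$, by continuous dependence for (4) and its variational equations.

These maps preserve $\mu$. A graph in $1/8\le I\le1/4$ bounds a solid torus containing the circle $I=0$. This solid torus overlaps its image, since the circle moves only slightly. If their boundaries were disjoint, one would lie strictly inside the other, contrary to the equality of their volumes. Every graph therefore meets its image, and the theorem supplies an invariant graph. The solid torus that it bounds is invariant as well.

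**Proposition 4.** *Assume (13). For every reference in some nonempty open subset of $\mathcal V_T$, there is an open solid torus $\mathcal U\subset S^3$ with $\Phi_T(\mathcal U)=\mathcal U$. All solutions starting in $\mathcal U$ remain in one compact subset of the band.*

## IV. Attitude Control Design

### A. Convergent Feedforward Laws

We can now decide the convergence of any law by considering four cases.

First, suppose that $\alpha$ has at least two zeros in $(0,\pi)$. The open shell between them is trapped for every reference.

Second, suppose that $\alpha$ has at most one zero, and that $\gamma$ or $\lambda$ is not constant on $(0,\pi)$. Then (13) holds somewhere, and Proposition 4 gives an open set of trapped errors for an open set of references.

Third, suppose that $\gamma$ and $\lambda$ are constant and that $\alpha$ has no zero. The only band is $(0,\pi)$, and reaching either end means that $\vec e_{\rm v}\to0$. By Proposition 2, almost all solutions converge along regular references. All of them converge exactly in types 1, 2 and 3, that is, exactly when $\beta$ has no zero.

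Finally, suppose that $\gamma$ and $\lambda$ are constant and that $\alpha$ has exactly one zero $\theta_*$. The invariant sphere $\theta=\theta_*$ excludes global convergence. If both bands are of type 3, with $f$ increasing away from $\theta_*$, then almost all solutions converge along regular references. In every other case, Proposition 2 shows that an open set tends to $\theta_*$.

The favorable case is equivalent to $(\theta-\theta_*)\alpha\beta>0$ for all $\theta\neq\theta_*$. Indeed, $d(\log f)/d\theta=\beta/\alpha$, and strict growth of $f$ away from $\theta_*$ excludes types 1, 2, 4 and 5. This completes the proof of the main result.

**Theorem 1.** *Consider an isotropic feedforward law as defined in Section II, with $\alpha,\beta,\gamma,\lambda$ given on $(0,\pi)$ by (5) and (6).*

*(a) The law is generically globally convergent if and only if $\gamma$ and $\lambda$ are constant and $\alpha\beta$ has no zero.*

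*(b) It is generically almost globally convergent if and only if $\gamma$ and $\lambda$ are constant and, in addition, either $\alpha$ has no zero, or there is $\theta_*\in(0,\pi)$ with $(\theta-\theta_*)\alpha\beta>0$ for all $\theta\ne\theta_*$.*

*(c) If the condition in (b) fails, there is a nonempty open set of periodic references, along each of which a nonempty open set of initial errors does not converge.*

There are two consequences for design. A law that depends only on the error rotation matrix satisfies $F(-\check e)=F(\check e)$. At $\theta=\pi/2$, this forces $c=0$, and hence $\beta=0$.

Next, suppose that $F$ is differentiable at $\check 1$. Adding (3) for $\hat n$ and $-\hat n$ shows that $b-1=o(\theta)$, so $\beta\to0$ as $\theta\to0$. In each of the five types, $|\beta|\to k$ at that end. Hence $k=0$.

**Corollary 1.** *No law that depends only on the error rotation matrix is generically globally convergent. A generically globally convergent law that is differentiable at $\check 1$ is of type 1, and its error obeys (11) in the coordinate $\vec z=r\hat n$.*

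### B. Control of the Angular Acceleration

When the input is a torque, a law may be enforced as in [7], by setting

$$
\vec w=F(\check e)\vec v+\vec\xi,\qquad \dot{\vec\xi}=-L\vec\xi. \tag{14}
$$

Here $L$ is symmetric and positive definite, with least eigenvalue $\ell$. The error then obeys $\dot{\check e}=X_{\vec v}(\check e)+\check e\otimes\vec\xi$.

Since $F$ is Lipschitz, there is a constant $\Lambda$, depending only on $F$, such that $\Phi_t$ and $\Phi_t^{-1}$ have Lipschitz constant at most $e^{\Lambda\|\vec v\|t}$ on $S^3$. The curve $\check x(t)=\Phi_t^{-1}(\check e(t))$ therefore moves with speed at most

$$
|\vec\xi(0)|\,e^{-(\ell-\Lambda\|\vec v\|)t}. \tag{15}
$$

If $\ell>2\Lambda\|\vec v\|$, then $\check x$ has a limit $\check x_\infty$. The distance between $\check e(t)$ and $\Phi_t(\check x_\infty)$ is then $O(e^{-(\ell-2\Lambda\|\vec v\|)t})$, so global convergence carries over to (14).

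Trapping carries over as well. Take a bounded open set of references from Proposition 4 with period $1$, and replace each by $T^{-1}\vec v(t/T)$. The period maps are unchanged, and $\Lambda\|\vec v\|<\ell$ when $T$ is large. By (15), $\check x(t)$ never leaves $\mathcal U$ if

$$
\check e(0)\in\mathcal U,\qquad |\vec\xi(0)|<(\ell-\Lambda\|\vec v\|)\operatorname{dist}(\check e(0),\partial\mathcal U).
$$

These conditions define a nonempty open set of initial states, for which $\check e(t)\in\Phi_t(\mathcal U)$ at all times.

**Corollary 2.** *If all solutions of (1)–(2) converge along a periodic reference and $\ell>2\Lambda\|\vec v\|$, then all solutions under (14) converge. If instead the law satisfies (13) at some angle, then for every $L$ and all sufficiently large $T$ there is a nonempty open subset of $\mathcal V_T$ on which (14) fails to be almost globally convergent. Along each of these references, $|\vec e_{\rm v}|$ stays bounded away from zero for a nonempty open set of initial states $(\check e,\vec w)$.*

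## V. Validation using Examples

The two customary feedforward terms are $\vec w=\vec v$ and $\vec w=\check e^{-1}\otimes\vec v\otimes\check e$. Both have $\alpha\equiv0$ and hold the error angle fixed.

The weighted constant difference law [7, eq. (48)] is

$$
\vec w=e_0\vec v-\vec e_{\rm v}\times\vec v-u\,\frac{e_0\,\vec e_{\rm v}\vec e_{\rm v}^{\,T}\vec v}{|\vec e_{\rm v}|}. \tag{16}
$$

It satisfies the assumptions of Section II, with $a=(1-u\sin\theta)\cos\theta$, $b=\cos\theta$ and $c=-\sin\theta$. Equations (5) and (6) give

$$
\alpha=\cos\theta-1-u\cos\theta\sin\theta,\qquad \beta=\tan\frac\theta2,\qquad \gamma=1,\qquad \lambda=-u\cos\theta\tan\frac\theta2 .
$$

For $u=0$, the law is of type 1, with $r=\cot(\theta/2)$, and is generically globally convergent. For every $u\ne0$, it satisfies (13) at some angle and is not even generically almost globally convergent. By Corollary 2, no fixed gain $L$ removes the trapping for all periods. The convergence of the angular velocity to its target, proved in [7], is unaffected. As regards generic convergence of the attitude, however, zero is the only admissible weight.

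All the other possibilities in Theorem 1 also occur. For $\gamma=2$, equation (5) is inverted by
$$
a=1+\alpha,\qquad b=1+\beta\sin\theta\cos\theta,\qquad c=-\beta\sin^2\theta .
$$
In each row below, the resulting $a,b,c$ are smooth on $[0,\pi]$, with $a(0)=1$, and both $a-b$ and $c$ vanish at the endpoints. Each row therefore defines a law.

| $\alpha$ | $\beta$ | $\lambda$ | Type | Generic convergence |
|---|---|---|---|---|
| $-2\sin(\theta/2)$ | $\sec(\theta/2)$ | $1$ | 2 | global |
| $-\sin\theta$ | $1$ | $1$ | 3 | global |
| $-\sin\theta$ | $\cos\theta$ | $1$ | 4 | almost global only |
| $-\sin^2\theta$ | $0$ | $0$ | 5 | almost global only |
| $-\sin\theta\cos\theta$ | $1$ | $1$ | two bands of type 3 | almost global only |

The fourth row is the smooth law $\vec w=\vec v-\vec e_{\rm v}\vec e_{\rm v}^{\,T}\vec v$, which depends only on the error rotation matrix. So the first assertion of Corollary 1 cannot be extended to almost global convergence.

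## VI. Conclusion

We have characterized the isotropic feedforward laws that bring the attitude to a generic reference with periodic angular velocity. Convergence requires two explicit functions of the error angle to be constant, and is then decided by a sign condition. It never comes with asymptotic stability of the identity error, so a restoring term remains necessary where stability is required. The references that defeat the other laws were obtained by approximation and may be highly oscillatory. It would be interesting to estimate how large the trapped sets can be when the reference has limited bandwidth.

## References

[1] J. T.-Y. Wen and K. Kreutz-Delgado, "The attitude control problem," *IEEE Trans. Automat. Control*, vol. 36, 1991.

[2] N. A. Chaturvedi, A. K. Sanyal, and N. H. McClamroch, "Rigid-body attitude control," *IEEE Control Syst. Mag.*, vol. 31, 2011.

[3] F. Bullo and R. M. Murray, "Tracking for fully actuated mechanical systems: a geometric framework," *Automatica*, vol. 35, 1999.

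[4] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems Control Lett.*, vol. 39, pp. 63–70, 2000.

[5] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Automat. Control*, vol. 56, 2011.

[6] T. Lee, D. E. Chang, and Y. Eun, "Semi-global attitude controls bypassing the topological obstruction on SO(3)," arXiv:1708.07649.

[7] Y. B. Mitikiri, "Globally stable attitude control along neutrally stable trajectories," arXiv:2504.03222.

[8] G. Bor, M. Levi, R. Perline, and S. Tabachnikov, "Tire tracks and integrable curve evolution," arXiv:1705.06314.

[9] A. Agrachev and A. Sarychev, "Control on the manifolds of mappings with a view to the deep learning," arXiv:2008.12702.

[10] D. DeTurck, "Rotations, shears, and two-generation on spheres," arXiv:2610.27507.

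[11] A. Agrachev and B. Kazandjian, "Approximate controllability on the group of volume-preserving diffeomorphisms," arXiv:2601.16939.

[12] D. Turaev, "Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps," *Nonlinearity*, vol. 16, 2003.

[13] C.-Q. Cheng and Y.-S. Sun, "Existence of invariant tori in three-dimensional measure-preserving mappings," *Celestial Mech. Dynam. Astronom.*, vol. 47, 1990.

[14] Z. Xia, "Existence of invariant tori in volume-preserving diffeomorphisms," *Ergodic Theory Dynam. Systems*, vol. 12, 1992.

[15] J.-C. Yoccoz, "Travaux de Herman sur les tores invariants," Séminaire Bourbaki, exp. 754, *Astérisque*, no. 206, pp. 311–344, 1992.

[16] V. Guillemin and S. Sternberg, "An algebraic model of transitive differential geometry," *Bull. Amer. Math. Soc.*, vol. 70, 1964.

## Appendix

### A. Lie Algebra Derivation

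Assume (13), and let $\mathfrak g$ be the Lie algebra generated on the band by the fields $X_{\vec v}$ with constant $\vec v$. We use the convention $[Y,Z]=(DZ)Y-(DY)Z$. The passage to leading terms below is the usual graded algebra device, as in [16], applied here along a sphere.

*1) The bracket formula.* For vectors $\vec v_1$, $\vec v_2$ and $\vec v_3=\vec v_1\times\vec v_2$, with subscripts abbreviated, direct calculation gives

$$
[P_1,P_2]=\phi_1P_2-\phi_2P_1=-K_3,\qquad [K_1,K_2]=K_3,
$$
$$
[K_1,P_2]=[P_1,K_2]=\phi_1K_2-\phi_2K_1=P_3 .
$$

For derivatives of the functions $\phi_i$, we have $P_1(\phi_2)=P_2(\phi_1)$ and $K_1(\phi_2)=-K_2(\phi_1)=\phi_3$. Expanding (8) then shows that, for any pair of functions $U$,

$$
\big[Z_{\vec v_1}[U],Z_{\vec v_2}[U]\big]=Z_{\vec v_3}[U*U], \tag{17}
$$

where $*$ is the commutative bilinear product

$$
(A_1,C_1)*(A_2,C_2)=\Big(A_1C_2+A_2C_1,\;\; C_1C_2-\tfrac14\big(A_1'A_2'+A_1A_2''+A_2A_1''\big)\Big).
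$$

Let $\mathcal A$ be the linear space of pairs $U$ such that $Z_{\vec v}[U]\in\mathfrak g$ for all $\vec v$. It is closed under squaring by (17), and hence under $*$ by polarization. By (9), it contains $U_0=(A,\gamma)$, where $A(0)>0$, and
$$
U_0*U_0=(2A\gamma,\;\gamma^2-\lambda).
$$

Assign degree $j$ to the pairs $(s^{j+1},0)$ for $j\ge-1$ and $(0,s^j)$ for $j\ge0$. The product adds degrees. Let $\mathcal A_j$ consist of the degree $j$ Taylor terms at $s=0$ of those elements of $\mathcal A$ that have no terms of lower degree. Then $\mathcal A_i*\mathcal A_j\subset\mathcal A_{i+j}$.

Put $N=(1,0)$, $E=(0,1)$ and $Q=(2s,0)$. The element $U_0$ shows that $N\in\mathcal A_{-1}$. The pair $E$ is the unit for $*$, and

$$
N*(B,C)=\big(C,\,-\tfrac14B''\big),\qquad Q*(B,C)=\big(2sC,\,-\tfrac12(sB')'\big). \tag{18}
$$

In particular $Q*Q=-E$, so the pairs of degree zero form a copy of the complex numbers.

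*2) The space $\mathcal A_0$ contains $E$ and $Q$.* A nonreal complex number and its square span $\mathbb C$ over $\mathbb R$. It therefore suffices to find an element of $\mathcal A$ whose first component has a simple zero at $s=0$. With $\gamma_0=\gamma(0)$, let
$$
W=U_0*U_0-2\gamma_0U_0=\big(2A(\gamma-\gamma_0),\;\gamma^2-2\gamma_0\gamma-\lambda\big).
$$
If $\gamma'(0)\ne0$, then $W$ is such an element. Otherwise $\lambda'(0)\ne0$ by (13). The first component of $U_0*W$ is $Ag$, where $g=3\gamma^2-4\gamma_0\gamma-\lambda$ and $g'(0)=-\lambda'(0)$. In this case $U_0*W-g(0)U_0$ is such an element.

*3) Some $\mathcal A_j$ with $j\ge1$ is nonzero.* Suppose not, and work with formal Taylor series. An element of $\mathcal A$ with no terms of degree $-1$ or $0$ then has zero series.

Choose $\tilde E=(A_1,C_1)$ and $\tilde Q=(A_2,C_2)$ in $\mathcal A$ with leading terms $E$ and $Q$. As series, they must satisfy $\tilde E*\tilde E=\tilde E$ and $\tilde Q*\tilde Q=-\tilde E$.

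The first identity gives $A_1(2C_1-1)=0$. Since $C_1(0)=1$, we obtain $A_1=0$. Then $C_1^2=C_1$, so $\tilde E=E$.

The second identity gives $A_2C_2=0$, so $C_2=0$, and then $A_2'^2+2A_2A_2''=4$. Differentiation yields $(A_2^2A_2'')'=0$. Since $A_2=2s+O(s^2)$, it follows that $A_2''=0$. Thus $\tilde Q=Q$.

The pair
$$
(B,C)=U_0-\gamma_0E-\tfrac12A'(0)Q
$$
is now the series of an element of $\mathcal A$, and it has $B'(0)=C(0)=0$. By (18), $Q*(B,C)$ has no terms of degree $-1$ or $0$, and so vanishes. Hence $C=0$ and $B'=0$. The series of $\gamma$ is therefore constant, and that of $A$ is affine. By (9), $\gamma'(0)=\lambda'(0)=0$, which contradicts (13).

*4) We have $(0,s^j)\in\mathcal A_j$ for all $j\ge0$.* By (18), multiplication by $N$ lowers the degree by one and is injective in each positive degree. Step 3 thus gives $\mathcal A_1\ne0$. In degree one, multiplication by $Q$ acts as
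$$
(x_1s^2,\;x_2s)\mapsto(2x_2s^2,\;-2x_1s).
$$
This map has no real eigenvector, so $\mathcal A_1$ is two-dimensional and contains $(0,s)$. The powers of $(0,s)$, together with $E$, give the claim.

*5) The magnified fields.* Let $\mathfrak h$ be the set of smooth fields $Y$ on $\mathbb R\times S^2$ such that, for every $m$,
$$
\inf_{Z\in\mathfrak g}\|S_\epsilon^*Z-Y\|_{C^m(|s|\le m)}\to0\qquad\text{as }\epsilon\to0 .
$$
It is a Lie algebra, and is closed under $C^\infty$ convergence on compact sets.

The pullback of $Z_{\vec v}[B,C]$ by $S_\epsilon$ is $Z_{\vec v}[B(\epsilon s)/\epsilon,\,C(\epsilon s)]$. So if $U\in\mathcal A$ has leading term $V$ of degree $j$, then $\epsilon^{-j}S_\epsilon^*Z_{\vec v}[U]\to Z_{\vec v}[V]$. Taking $V=N$ and $V=(0,s^j)$, we find that $\mathfrak h$ contains $\phi_{\vec v}\,\partial_s$ and every $s^jK_{\vec v}$.

Since $K_{\vec v}(\phi_{\vec v})=0$, we have
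$$
\big[\phi_{\vec v}\,\partial_s,\;s^{j+1}\phi_{\vec v}^{\,i}K_{\vec v}\big]=(j+1)\,s^j\phi_{\vec v}^{\,i+1}K_{\vec v}.
$$
By induction on $i$, all the fields $s^j\phi_{\vec v}^{\,i}K_{\vec v}$ lie in $\mathfrak h$.

For a function $H(s,\hat n)$, write $Y_H=\hat n\times\nabla H$, where $\nabla$ is the gradient on $S^2$. The fields just obtained are the $Y_H$ with $H=s^j\phi_{\vec v}^{\,i+1}/(i+1)$. Powers of linear forms span the polynomials in $\hat n$, and polynomials in $(s,\hat n)$ are $C^\infty$-dense on compact sets. Hence $Y_H\in\mathfrak h$ for every smooth $H$.

*6) Every compactly supported divergence-free field $Y$ lies in $\mathfrak h$.* The flux of $Y$ through a sphere of constant $s$ is independent of $s$, and so is zero. We can therefore solve $\Delta_{S^2}\psi=ds(Y)$ for a smooth function $\psi(s,\hat n)$.

Let $i=1,2,3$ now index the standard basis, so that $\Delta_{S^2}=\sum_iK_i^2$, and put $H_i=-K_i(\psi)$. The field
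$$
\tilde Y=\sum_i\big[Y_{H_i},\,\phi_i\,\partial_s\big]\in\mathfrak h
$$
is divergence-free. Its $s$-component is $-\sum_iK_i(H_i)=ds(Y)$. Thus $Y-\tilde Y$ is tangent to every sphere and divergence-free on it. Since $S^2$ is simply connected, $Y-\tilde Y=Y_H$ for some smooth $H$. Hence $Y\in\mathfrak h$.

### B. Period Map Approximation

Call a smooth field on the band *realizable* if each of its flow maps, on any compact set where that map is defined, can be approximated in every $C^m$ norm by finite compositions of flows of the fields $X_{\vec v}$. All intermediate trajectories are required to stay in the band.

The fields $X_{\vec v}$ are realizable, as are scalar multiples of realizable fields. Sums and brackets of realizable fields are realizable by the classical product formulas: for $\tau>0$ and $h=\sqrt{\tau/j}$, as $j\to\infty$,

$$
\big(e^{\tau Z/j}\circ e^{\tau Y/j}\big)^j\to e^{\tau(Y+Z)},\qquad
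\big(e^{-hZ}\circ e^{-hY}\circ e^{hZ}\circ e^{hY}\big)^j\to e^{\tau[Y,Z]} .
$$

Indeed, on a compact neighborhood of the limiting trajectories, the errors in one step are $O(j^{-2})$ and $O(j^{-3/2})$. Gronwall's inequality then gives uniform convergence, and keeps the approximating trajectories in that neighborhood. Applying the same argument to the prolongations of the fields to jets gives convergence of all derivatives. Hence every element of $\mathfrak g$ is realizable.

Now let $\Psi$, $m$ and $\delta$ be as in Proposition 3. By Appendix A, for one sufficiently small $\epsilon$, each of the finitely many fields defining $\Psi$ is approximated by some $S_\epsilon^*Z$ with $Z\in\mathfrak g$, to any chosen order and accuracy, on a compact neighborhood of the relevant trajectories. We may thus arrange that the composition of the time-one maps of these approximations is within $\delta/2$ of $\Psi$ in $C^m$ on $|s|\le m$.

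With this $\epsilon$ fixed, realizability provides a finite composition of flows of the fields $X_{\vec v}$ whose magnification is within a further $\delta/2$. By Section II, that composition is a period map. This proves Proposition 3.
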